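# On the information complexity of a tracking problem governed by parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many solutions of the state and adjoint equations are needed in the worst case to solve a convex parabolic tracking problem with $m$ rate-constrained Dirichlet controls. The shape functions are nonnegative with sum at most one. The coefficients are measurable, time dependent and of unrestricted contrast. They are accessible only through a solver with a small positive error, and other computations are not counted. For fixed $m$ and accuracy $\varepsilon$, the answer is $\varepsilon^{-2/5}$ for the class of Lipschitz integrands and $\varepsilon^{-1/5}$ for weighted least squares. For least squares with $m\ge k^2$ controls, the best deterministic error after $k$ solutions is $k^{-2}$, while the best randomized error is $k^{-3}$, up to powers of $\ln(mk)$. The upper bounds rest on the maximum principle. The lower bounds are obtained by encoding linear systems in the conductivity of a square plate.

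## 1. Introduction

When a body is heated through its boundary by actuators of limited speed, the choice of a heating programme is a convex problem in a function space. Oliveira and Smirnov [16] studied its complexity for arbitrary bounded domains and measurable coefficients depending on space and time. For a fixed number of controls they showed that $O(1/\varepsilon)$ unknowns give accuracy $\varepsilon$, and that the path-following method then needs $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ iterations. Their constants do not depend on the coefficients. Other bounds for barrier methods in function spaces can be found in [1, 12]. It is noted in [16] that the problem belongs to information-based complexity [18], but the work required by the *best possible* method is not studied there. We address this question, also uniformly in the coefficients.

Our unit of cost is one solution of the state or adjoint equation. Setting up the finite-dimensional problem of [16] takes $O(1/\varepsilon)$ such solutions. With $k$ solutions, first-order methods [7, 15] reach the error $O(k^{-1})$ for Lipschitz integrands and $O(k^{-2})$ for least squares. For general bounded operators these rates are optimal [14]. Here the rate constraint helps: for fixed $m$, admissible boundary data lie within $O(1/k)$ of a $k$-dimensional space, which suggests the rates $k^{-2}$ and $k^{-4}$.

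We show that, up to logarithms, the optimal rates for fixed $m$ are $k^{-5/2}$ for Lipschitz integrands and $k^{-5}$ for weighted least squares. We also find the dependence on $m$, for both deterministic and randomized methods. The gain comes from the maximum principle. The temperature at each point is an average of boundary values, and a nonlinear procedure recovers the averaging weights from few solutions. The matching lower bounds use time-dependent conductivities of high contrast. When there are few controls, they also use a functional that observes only the second half of the time interval.

The closest results known to us concern matrix games over a simplex. Karmarkar, O'Carroll and Sidford [9] improved the classical rate $1/k$ for these games, and Kornowski and Shamir [11] proved lower bounds. The rank-one corrections in Lemma 5.1 follow [9], and its iteration combines [7] and [19]. Lemma 5.3 is inspired by the recovery of structured matrices through sketching in [8]. Our lower bounds use a resisting oracle in the manner of [14] and the conditioning argument of [4]. Recovery of parabolic Green's functions, with constants depending on the ellipticity, is studied in [3]. Nonlocal limits of stationary high-contrast conductors are described in [5].

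Section 2 states the problem and the cost model, and Section 3 collects the known results that we use. The main theorems are in Section 4. They are proved in Section 6 from the lemmas of Section 5. Section 7 gives examples.

## 2. Statement of the problem

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms. The symbol $\|\cdot\|$ denotes an $L_2$ norm or an operator norm. For an operator, $\|\cdot\|_\nu$ is the $\ell_\nu$ norm of its singular values, so $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

Let $\Omega\subset\mathbb R^n$ be a bounded domain. We normalize its volume, the horizon and the rate bounds to one, and put $Q_T=\Omega\times(0,1)$. Let $C,c\in L_\infty(Q_T)$, with $\operatorname{ess\,inf}C>0$ and $c\ge0$. The shape functions $Q_1,\dots,Q_m$ are Lipschitz on $\bar\Omega$ and satisfy $Q_j\ge0$, $\sum_jQ_j\le1$. The problem is

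$$J(\eta)=\int_{Q_T}\varphi(\theta(z),z)\,dz\to\min, \tag{2.1a}$$

$$\theta_t=\operatorname{div}(C\nabla\theta)-c\theta,\qquad \theta(\cdot,0)=0, \tag{2.1b}$$

$$\theta=\sum_{j=1}^mQ_jq_j\quad\text{on }\partial\Omega\times(0,1), \tag{2.1c}$$

$$\dot q_j=\eta_j,\qquad q_j(0)=0,\qquad |\eta_j|\le1. \tag{2.1d}$$

For $1\le p\le2$, let $\mathcal F_p$ consist of the integrands that are convex in the first variable, integrable in the second, and satisfy

$$|\varphi'(0,z)|\le2,\qquad \varphi(b,z)-\varphi(a,z)-\varphi'(a,z)(b-a)\le2|b-a|^p \tag{2.2}$$

for all $a,b\in\mathbb R$ and all subgradients $\varphi'$. The class $\mathcal F_1$ contains the convex $1$-Lipschitz integrands, which is the setting of [16]. The class $\mathcal F_p$ contains $w(z)|\theta-\check\theta(z)|^p$ whenever $0\le w\le1$ and $|\check\theta|\le1$. Put $\Phi(\theta)=\int\varphi(\theta(z),z)\,dz$. By (2.2), $|\varphi'(a,z)|\le6+4|a|$. Hence $\Phi$ is Lipschitz on the ball $\|\theta\|\le2$, with an absolute constant.

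Without the bounds on $\eta$, the equations define a linear operator $S:L_2(0,1)^m\to L_2(Q_T)$, $S\eta=\theta$. A *solver with tolerance $\xi>0$* is a linear operator $S'$ with $\|S'-S\|\le\xi$. A *call* is an evaluation of $S'$ or of its adjoint at an arbitrary argument. Positive tolerance is a substantive part of the model, since exact interior values of solutions may identify the coefficients.

A *method* knows $\Omega$, $Q_j$, $\varphi$ and $\xi$, but learns about $C$ and $c$ only through calls. It chooses the calls adaptively, by measurable rules, and returns an admissible control $\hat\eta$. All other computations are free. A deterministic method has *accuracy* $\varepsilon>0$ if

$$J(\hat\eta)-\min J\le\varepsilon$$

for all coefficients and all solvers with tolerance $\xi$. For a randomized method we require this with probability at least $2/3$ in each such instance.

## 3. Background notes

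### 3.1. Parabolic equations

**Theorem 3.1** ([13, Ch. III]). *For initial data in $L_2(\Omega)$ and boundary data $\sum Q_jq_j$ with $q_j\in W_2^1(0,1)$, the differential equation in (2.1b) has a unique weak solution. If the initial and boundary data take values in a closed interval containing zero, so does the solution. The $L_2(\Omega)$ distance between two solutions with the same boundary data does not increase in time.*

### 3.2. Widths and random matrices

**Theorem 3.2** (Kashin [10]).

(a) *For each $k\ge1$ there is a space of continuous functions on $[0,1]$, of dimension at most $k$, whose uniform distance from every $f\in W_2^1(0,1)$ with $f(0)=0$ is $\lesssim\|\dot f\|/k$.*

(b) *There is $\gamma_0>0$ such that, for each $d$, some orthogonal matrix $O$ satisfies $|y|_1+|Oy|_1\ge\gamma_0\sqrt d\,|y|$ for all $y\in\mathbb R^d$.*

**Theorem 3.3** (Carl and Pajor [6]). *Let $\|\cdot\|_*\le|\cdot|_1$ be a Hilbert norm on $\mathbb R^M$, and let $1\le k\le M$. On some subspace of codimension at most $k$ one has $\|\pi\|_*\lesssim\sqrt{\ln(1+M/k)/k}\;|\pi|_1$.*

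Let $\sigma(G)$ denote the least singular value of a square matrix $G$. A matrix is called Gaussian if its entries are independent standard normal variables.

**Theorem 3.4** (Szarek [17]). *For a Gaussian $d\times d$ matrix and all sufficiently small $t>0$, one has $\mathbb P(\sigma(G)\le t)\asymp t\sqrt d$.*

We also use Bernstein's inequality and standard estimates for uniformly distributed unit vectors [20].

## 4. Main results

Let $m,k\ge1$ and $1\le p\le2$. Put $\ell=\ln(3mk)$ and

$$\rho_{\rm det}=\min\Big\{\frac1k,\ \frac{\sqrt m}{k^2},\ \frac m{k^{5/2}}\Big\},\qquad \rho_{\rm ran}=\min\Big\{\frac1{k^{3/2}},\ \frac m{k^{5/2}}\Big\}.$$

**Theorem 4.1.** *Let $\varphi\in\mathcal F_p$ and $\xi\le(2mk)^{-8}$. For every domain and all shape functions as in Section 2, there is a deterministic method with at most $k$ calls and accuracy*

$$\varepsilon\lesssim\Big(\min\Big\{\frac1k,\ \frac{\sqrt{m\ell}}{k^2},\ \frac m{k^{5/2}}\Big\}\Big)^p. \tag{4.1}$$

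*There is also a randomized method with at most $k$ calls and accuracy*

$$\varepsilon\lesssim\Big(\min\Big\{\frac{\ell^2}{k^{3/2}},\ \frac m{k^{5/2}}\Big\}\Big)^p. \tag{4.2}$$

**Theorem 4.2.** *Let $\Omega=(0,1)^2$, let each $Q_j$ equal one on a segment $I_j\subset\partial\Omega$, and let $\xi>0$ be arbitrary. Consider the functional*

$$J(\eta)=\int_{1/2}^1\int_\Omega|\theta-\check\theta|^p\,dx\,dt. \tag{4.3}$$

(a) *There is a target with $|\check\theta|\le1$ for which the accuracy of every randomized method with $k$ calls satisfies*
$$\varepsilon\gtrsim\big(\rho_{\rm ran}/\sqrt{\ln(3k)}\big)^p.$$

(b) *There is a target with $|\check\theta|\le1$ for which the accuracy of every deterministic method with $k$ calls satisfies*
$$\varepsilon\gtrsim\big(\rho_{\rm det}/\ln(3k)\big)^p.$$

*If $m>16(k+1)$, both assertions also hold when the integral in (4.3) is taken over all of $Q_T$.*

Thus the optimal worst-case errors over $\mathcal F_p$ are $\rho_{\rm det}^p$ and $\rho_{\rm ran}^p$, up to powers of $\ell$. For $k\ge m$, a deterministic method is optimal among all randomized methods up to a factor $O((\ln 3k)^{p/2})$.

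## 5. Auxiliary lemmas

### 5.1. Optimization with an approximate operator

**Lemma 5.1.** *Let $X\ni0$ be a compact convex subset of a Euclidean space, with $|x|\le R$ on $X$. Let $A$ be a linear map from this space to $L_2(Q_T)$, with $\|Ax\|\le2$ on $X$. Suppose that an operator $B$ and a number $\delta$ are known, with $\delta R\ge k^{-2}$, such that*

$$\|A-B\|\le\delta\qquad\text{or}\qquad\|A-B\|_2\le\delta\sqrt k.$$

*If $\varphi\in\mathcal F_p$, then $12k$ evaluations of $A$ and $A^*$ suffice to find, deterministically, $\hat x\in X$ with*

$$\Phi(A\hat x)-\min_{x\in X}\Phi(Ax)\le62(\delta R/k)^p.$$

*Proof.* Put $\rho=\delta R/k$ and $\psi(a,z)=\frac1{2\rho}\int_{-\rho}^\rho\varphi(a+t,z)\,dt$. By (2.2),

$$0\le\psi-\varphi\le2\rho^p,\qquad 0\le\psi''\le L:=4\rho^{p-2}.$$

The integral functional $\Psi$ of $\psi$ has an $L$-Lipschitz gradient, so its conjugate $\Psi^*$ is $1/L$-strongly convex.

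Start from $x=0$, $y=\nabla\Psi(0)$ and $\lambda=R^2/L^2$. At each step put $E=A-B$, $a=\sqrt\lambda/\delta$ and $\lambda_+=\lambda+a/L$. Compute $Ex$ and $E^*y$. Let $(\bar x,\bar y)$ be the saddle point on $X\times L_2(Q_T)$ of the known strongly convex-concave function

$$(u,v)\mapsto a\big[\langle v,Bu+Ex\rangle+\langle E^*y,u\rangle-\Psi^*(v)\big]+\tfrac12|u-x|^2-\tfrac\lambda2\|v-y\|^2 .$$

With two more evaluations, test whether

$$\|E(\bar x-x)\|\le\delta|\bar x-x|,\qquad |E^*(\bar y-y)|\le\delta\|\bar y-y\|. \tag{5.1}$$

If the first inequality fails, let $h$ be the unit vector along $\bar x-x$, replace $B$ by $B+Ehh^*$, and repeat the step. If the second fails, do the same with $B+hh^*E$ and $h$ along $\bar y-y$. Either correction decreases $\|E\|_2^2$ by more than $\delta^2$. There are therefore at most $k$ repetitions under the second hypothesis, and none under the first.

If (5.1) holds, accept the step and pass to $\lambda_+$ and

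$$x_+=\bar x-aE^*(\bar y-y),\qquad y_+=\bar y+\frac a{\lambda_+}E(\bar x-x).$$

The saddle point conditions give, for all $u\in X$ and some $\zeta\in\partial\Psi^*(\bar y)$,

$$a\langle A^*\bar y,\bar x-u\rangle\le\langle x-x_+,\bar x-u\rangle,\qquad a(A\bar x-\zeta)=\lambda_+(y_+-\bar y)+\lambda(\bar y-y).$$

Let $\mathcal L(u,v)=\langle v,Au\rangle-\Psi^*(v)$. Strong convexity yields

$$\mathcal L(\bar x,v)-\mathcal L(u,\bar y)\le\langle A^*\bar y,\bar x-u\rangle+\langle A\bar x-\zeta,v-\bar y\rangle-\frac{\|v-\bar y\|^2}{2L}.$$

Write $\Delta=|x-u|^2+\lambda\|y-v\|^2$, and let $\Delta_+$ be its value after the step. Substituting and expanding the inner products, we get

$$2a\big[\mathcal L(\bar x,v)-\mathcal L(u,\bar y)\big]\le\Delta-\Delta_++\big(|x_+-\bar x|^2-\lambda\|\bar y-y\|^2\big)+\big(\lambda_+\|y_+-\bar y\|^2-|\bar x-x|^2\big).$$

Both parentheses are nonpositive, by (5.1) and $a^2\delta^2=\lambda\le\lambda_+$.

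Make $2k$ accepted steps, and let $\hat x$ be the mean of the points $\bar x$ with weights $a$. Sum the last inequality with $v=\nabla\Psi(A\hat x)$. Since $\|v-\nabla\Psi(0)\|\le2L$, the initial value of $\Delta$ is at most $5R^2$. Hence

$$\Psi(A\hat x)-\Psi(Au)\le\frac{5R^2}{2\sum a},\qquad u\in X.$$

The quantity $\beta=L\delta\sqrt\lambda=L\delta^2a$ starts at $\delta R\ge k^{-2}$ and satisfies $\beta_+^2=\beta^2+\beta$. As $\beta_+\ge\sqrt\beta$, it exceeds $1/3$ after $k$ steps. From then on it increases by at least $1/3$ at each step. Thus $\sum a\ge k^2/(6L\delta^2)$, and the error for $\Psi$ is at most $15L\rho^2=60\rho^p$. Returning to $\Phi$ adds $2\rho^p$. □

### 5.2. Recovery of the control-to-state map

In this subsection $\xi\le(2mk)^{-8}$. Put $N=k^5$ and $M=mN$. Let $\mathcal H\subset L_2(0,1)^m$ consist of the controls that are constant on each of $N$ equal time intervals. For $\eta\in\mathcal H$, let $x(\eta)\in\mathbb R^M$ be the vector of nodal values $q_j(i/N)$, $i\ge1$. Then

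$$|x(\eta)|_\infty\le\|\eta\|\le2\sqrt N\,|x(\eta)|.$$

Applying Theorem 3.1 to the nodal basis functions and to their sum, we obtain

$$(S\eta)(z)=\langle\pi(z),x(\eta)\rangle,\qquad \pi(z)\in\Sigma:=\{\pi\in\mathbb R^M:\pi\ge0,\ |\pi|_1\le1\}. \tag{5.2}$$

**Lemma 5.2.** *With $k$ calls one can find, deterministically, an operator $B$ on $\mathcal H$ such that*

$$\big\|S'|_{\mathcal H}-B\big\|_2\lesssim\kappa:=\min\big\{\sqrt m/k,\ \sqrt{\ell/k}\big\}.$$

*Proof.* Let $\|\pi\|_*$ be the norm of the functional $\eta\mapsto\langle\pi,x(\eta)\rangle$ on $\mathcal H$. It is a Hilbert norm, and $\|\pi\|_*\le|\pi|_1$. We claim that there is a subspace $V\subset\mathbb R^M$ with $\dim V\le k$ such that

$$\|\pi\|_*\lesssim\kappa|\pi|_1\qquad\text{for all }\pi\perp V. \tag{5.3}$$

If $\kappa=\sqrt{\ell/k}$, this follows from Theorem 3.3. Otherwise define $f$ on $[0,1]$ by traversing $q_1$ forwards and backwards, then $q_2$, and so on, each passage taking time $1/(2m)$. Then $\|\dot f\|=2\sqrt m\,\|\eta\|$, and $x(\eta)$ consists of the values of $f$ at $M$ fixed points. Evaluate the space of Theorem 3.2(a) at these points to obtain $V$. The distance from $x(\eta)$ to $V$ in the maximum norm is $\lesssim\sqrt m\,\|\eta\|/k$, which proves (5.3).

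Let $\pi_V$ denote the orthogonal projection of $\pi$ onto $V$. Applying (5.3) to $\pi-\pi_V$ gives, for every $\pi$,

$$\|\pi\|_*\lesssim\kappa|\pi|_1+\sqrt{mM}\,|\pi_V|.$$

Call $S'$ on the controls whose nodal vectors form an orthonormal basis of $V$. This gives $\pi(z)_V$ with an error $e(z)$, where $\|e\|\le2\sqrt{kN}\,\xi$. Let $\tilde\pi(z)\in\Sigma$ be a best Euclidean fit to these data. We take the fit of least norm, which is measurable in $z$. Then $|(\pi-\tilde\pi)_V|\le2|e|$ and $|\pi-\tilde\pi|_1\le2$. For $(B\eta)(z)=\langle\tilde\pi(z),x(\eta)\rangle$ we get

$$\big\|S|_{\mathcal H}-B\big\|_2=\Big(\int\|\pi-\tilde\pi\|_*^2\,dz\Big)^{1/2}\lesssim\kappa+\sqrt{mMkN}\,\xi\lesssim\kappa.$$

Replacing $S$ by $S'$ adds at most $\sqrt M\,\xi\le\kappa$. □

For an operator $A:\mathbb R^M\to L_2(Q_T)$ with columns $A_l(z)$, let $|A|$ be the operator with columns $|A_l(z)|$. Let $\mathcal R$ be the closed convex set of operators with $\||A|\|\le2$.

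**Lemma 5.3.** *If $A\in\mathcal R$, a randomized procedure with $O(k)$ evaluations of $A$ and $A^*$ finds $B$ such that $\mathbb E\|A-B\|^2\lesssim\ell^4/k$.*

*Proof.* If $k\le\ell^4$, take $B=0$. Otherwise put $s=\lceil k/\ell^3\rceil\ge\ell$, $r=\lceil\ln(3M)\rceil$ and $\nu=4r$. Start from $B=0$ and repeat the following step, in which $E=A-B$.

Draw independent standard normal vectors $g_1,\dots,g_s\in\mathbb R^M$, and compute $v_i=(E^*E)^rg_i$ and $Av_i$. Among the operators $F\in\mathcal R$ with $Fv_i=Av_i$ for all $i$, choose one minimizing $\|F-B\|_\nu$. Replace $B$ by $B+(F-B)/\nu$.

We estimate the effect of a step conditionally on the past. Put

$$e=\|E\|_\nu,\qquad D=A-F,\qquad U=E(E^*E)^{r-1},\qquad V=(E^*E)^r .$$

Since $A$ is a competitor, $\|F-B\|_\nu\le e$. We may assume $e>0$. For the trace inner product, $\langle UV,E\rangle=e^\nu$. Hölder's inequality gives

$$\|U\|_2\|V\|_2\le M^{1/\nu}e^{\nu-1}\le2e^{\nu-1}.$$

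Let $U(z)$ and $V_l$ be the rows of $U$ and $V$. Let $\gamma(z)$ be the least nonnegative number such that

$$\Big|\langle U(z),V_l\rangle-\frac1s\sum_{i=1}^s\langle U(z),g_i\rangle\langle V_l,g_i\rangle\Big|\le\gamma(z)|U(z)||V_l|,\qquad l=1,\dots,M.$$

Bernstein's inequality and a union bound over $l$ give $\mathbb E\gamma(z)^2\lesssim\ell/s$ for each $z$. The conditions $Dv_i=0$ say that $\sum_lD_l(z)\langle V_l,g_i\rangle=0$ almost everywhere. Since $\||D|\|\le4$,

$$\langle UV,D\rangle\le\int\gamma(z)|U(z)|\sum_l|D_l(z)||V_l|\,dz\le4\|V\|_2\Big(\int\gamma(z)^2|U(z)|^2dz\Big)^{1/2}.$$

Therefore $\mathbb E\langle UV,D\rangle\le\mu e^{\nu-1}$, where $\mu\asymp\sqrt{\ell/s}$.

We use the smoothness inequality for trace norms (see [2]):

$$\|E+H\|_\nu^2\le e^2+2e^{2-\nu}\langle UV,H\rangle+(\nu-1)\|H\|_\nu^2 .$$

For even $\nu$ it follows by differentiating $\|E+tH\|_\nu^\nu$ twice, bounding the $\nu(\nu-1)$ resulting traces by Hölder's inequality, and using the concavity of $t^{2/\nu}$. Take $H=-(F-B)/\nu=-(E-D)/\nu$. The new error $e_+$ satisfies

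$$\mathbb Ee_+^2\le\Big(1-\frac1\nu\Big)e^2+\frac{2\mu e}\nu\le\Big(1-\frac1{2\nu}\Big)e^2+\frac{2\mu^2}\nu .$$

Initially $e\le4$. After $\lceil2\nu\ln s\rceil$ steps we have $\mathbb Ee^2\le16/s+4\mu^2\lesssim\ell^4/k$. Each step uses $s(2r+1)$ evaluations, so their total number is $O(s\ell^3)=O(k)$. □

### 5.3. Linear systems encoded in a conductivity

In this subsection the hypotheses of Theorem 4.2 are in force. Let $O\subset\Omega$ be a finite union of rectangles. *Averaging* on $O$ replaces a function there by its mean over $O$. *Loading* $O$ from control $j$ at time $t$ replaces the function there by $q_j(t)$.

An *ideal process* starts from zero, performs finitely many such operations at prescribed times in $(0,1)$, and is constant in between. Several operations may be performed at the same time, in a prescribed order. The process defines a linear operator $S':L_2(0,1)^m\to L_2(Q_T)$.

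**Lemma 5.4.** *For every ideal process and every $\xi'>0$ there is a positive piecewise constant conductivity $C$ such that, with $c=0$, one has $\|S-S'\|\le\xi'$.*

*Proof.* Let $\|\eta\|\le1$. Then the true and ideal states are bounded by one, and $|q_j(t)-q_j(t')|\le|t-t'|^{1/2}$.

Changing the sets $O$ by sets of small area changes $S'$ little. We shrink the rectangles and join them by thin corridors, so that each $O$ is a connected Lipschitz polygonal domain. For averaging we arrange $\bar O\subset\Omega$. For loading we arrange that $\bar O\cap\partial\Omega$ is a segment in the interior of $I_j$.

Consider one operation at time $t$, and freeze the boundary data at $g=\sum_iQ_iq_i(t)$. Let

$$\mathcal K=\{v\in g+H_0^1(\Omega):\nabla v=0\text{ in }O\}.$$

Using cutoff functions, one sees that the $L_2$ closure of $\mathcal K$ consists of the functions that are constant on $O$. In the case of loading, this constant must be $q_j(t)$. The operation is thus the orthogonal projection $\Pi$ onto the closure. Let $\Pi_0$ be the corresponding projection for $g=0$.

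Run the equation for an auxiliary time $\tau$, with conductivity $\mathbf 1_O+\alpha$, where $\alpha>0$, boundary data $g$ and initial state $\vartheta$. The result is $\theta^1(\tau)+T(\vartheta-\Pi\vartheta)$. Here $\theta^1$ is the solution starting from $\Pi\vartheta$, and $T$ is the self-adjoint evolution operator for zero boundary data.

Testing with $\theta^1-v$, where $v\in\mathcal K$, gives

$$\|\theta^1(\tau)-v\|^2\le\|\Pi\vartheta-v\|^2+\alpha\tau\|\nabla v\|^2 .$$

Hence $\theta^1(\tau)\to\Pi\vartheta$ as $\alpha\to0$. The spectral theorem gives $\int_O|\nabla Tf|^2\le\|f\|^2/\tau$. By the Poincaré or Friedrichs inequality on $O$,

$$\|T(I-\Pi_0)\|=\|(I-\Pi_0)T\|\le K_O\tau^{-1/2},$$

with $K_O$ independent of $\alpha$. Note that $\vartheta-\Pi\vartheta$ lies in the range of $I-\Pi_0$. Choosing first $\tau$ large and then $\alpha$ small, we reproduce the operation with any desired accuracy. The accuracy is uniform in $\eta$, since the ideal data $(\vartheta,g)$ range over a bounded subset of a finite-dimensional space.

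Multiplying the conductivity by $\tau/h$ compresses this evolution into a time interval of length $h$. Give the operations disjoint intervals of this length, in their prescribed order and next to their prescribed times. By Theorem 3.1, unfreezing the boundary data causes an error that tends to zero with $h$.

Between these intervals take $C=\alpha'$. By comparison, the solution starting from $\vartheta$ is, after time $t\le1$, within

$$\|e^{\alpha't\Delta}\vartheta-\vartheta\|+\|1-e^{\alpha't\Delta}1\|$$

of $\vartheta$, where $\Delta$ is the Dirichlet Laplacian. This tends to zero with $\alpha'$, again uniformly for ideal states.

The finitely many errors are not amplified, by Theorem 3.1. The short intervals themselves contribute an $L_2(Q_T)$ error that tends to zero with $h$. □

From now on $d=4(k+1)$ and $D=4d$. Fix an integer $s\ge1$ and split vectors of $\mathbb R^{sd}$ into $s$ blocks of length $d$. Let $|y|_{2,1}$ and $|y|_{2,\infty}$ be the sum and the maximum of the Euclidean norms of the blocks.

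Form a $D\times d$ matrix by stacking the identity, the orthogonal matrix of Theorem 3.2(b), and their negatives. Let $W$ be block diagonal with $s$ copies of this matrix. Its rows are unit vectors occurring in opposite pairs, and

$$|Wy|_1\ge\gamma_0\sqrt d\,|y|_{2,1}. \tag{5.4}$$

By duality, every $y$ with $|y|_{2,\infty}\le\gamma_0\sqrt d$ equals $W^Tx$ for some $x$ with $|x|_\infty\le1$. We may take $x$ to be *odd*, that is, to have opposite values on paired rows.

Fix a unit vector $b$ in the first block with $|Wb|_\infty\lesssim\sqrt{\ln d/d}$. A random unit vector has this property with positive probability. Given $\Gamma,Y>0$, call an $sd\times sd$ matrix $G$ *regular* if:

- it is block lower bidiagonal;
- the entries of $WGW^T$ have modulus at most $\Gamma$;
- the system $Gy=b$ has a solution $y^*$ with $|y^*|_{2,\infty}\le Y$.

**Lemma 5.5.** *Suppose that a regular matrix exists. There is a target with $|\check\theta|\le1$ and the following property. Every method for (4.3) with $k$ calls and accuracy $\varepsilon$ defines a procedure that makes $k$ products with an unknown matrix $G$ or its transpose and returns a vector $y$ from a fixed bounded set. For every regular $G$,*

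$$\frac{\min\{1,m/(sd)\}}{sd\,\Gamma Y}\,|Gy-b|_{2,1}\lesssim\varepsilon^{1/p}, \tag{5.5}$$

*with probability at least $2/3$ if the method is randomized. If $m>sD$, the same holds for the integral over all of $Q_T$.*

*Proof.* Put $n_0=sD$, $N_0=\lceil(n_0+1)/m\rceil$ and $h=1/(4N_0)\asymp\min\{1,m/(sd)\}$. Choose distinct pairs

$$(j_l,t_l)\in\{1,\dots,m\}\times\{i/(2N_0):1\le i\le N_0\},\qquad l=0,\dots,n_0,$$

with $t_0=1/2$. Write $x_l=q_{j_l}(t_l)$ and $x=(x_1,\dots,x_{n_0})$. By linear interpolation, any values with $|x_l|\le h$ are attained by an admissible control.

Let $P_0$ have ones in its diagonal and subdiagonal $D\times D$ blocks and zeros elsewhere. Put

$$P=\frac1{8D}\big(P_0+\Gamma^{-1}WGW^T\big).$$

For regular $G$ this matrix is nonnegative, and its row sums $\sigma_i$ and column sums are at most $1/2$.

Divide the lower half of $\Omega$ into equal strips $U_1,\dots,U_{n_0}$, and the upper half into equal strips $V_1,\dots,V_{n_0}$. The bounds on the sums allow us to choose disjoint rectangles $U_{il}\subset U_l$ occupying the fractions $P_{il}/(1-\sigma_i)$ of $U_l$. Consider the following ideal process.

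1. For each $l\ge1$, load $U_l$ from control $j_l$ at time $t_l$.
2. At time $1/2$, average on $V_i\cup\bigcup_lU_{il}$ for each $i$.
3. Still at time $1/2$, load the whole lower half from control $j_0$.

Its operator is

$$S_G\eta=\begin{cases}x_l&\text{on }U_l\times(t_l,1/2),\\ x_0&\text{on }U_l\times(1/2,1),\\ (Px)_i&\text{on }V_i\times(1/2,1),\\ 0&\text{elsewhere.}\end{cases}$$

This formula makes sense for every $G$. An evaluation of $S_G$ or $S_G^*$ requires one product with $G$ or $G^T$.

Put $\beta=\gamma_0h\sqrt d/Y$ and $\check x=\beta Wb/(8D\Gamma)$. Let $\check\theta=\check x_i$ on $V_i\times(1/2,1)$, and $\check\theta=0$ elsewhere. This target does not depend on $G$. The procedure runs the method with the solver $S_G$ and returns $y=W^Tx/\beta$, where $x$ is taken from the output $\hat\eta$.

Let $G$ be regular. There is an odd $x^*$ with $|x^*|_\infty\le h$ and $W^Tx^*=\beta y^*$. Since $P_0x^*=0$, we have $Px^*=\check x$. In particular $|\check\theta|\le1$. Taking also $x_0=0$, we obtain an admissible control with $S_G\eta=\check\theta$ for $t>1/2$.

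By Lemma 5.4, choose $C$ with $\|S-S_G\|\le\min\{\xi,\varepsilon^{1/p}/\sqrt m\}$. Then $S_G$ is a permitted solver and $\min J\le\varepsilon$. A successful output has $J(\hat\eta)\le2\varepsilon$, so

$$\frac1{4n_0}|Px-\check x|_1\le\|S_G\hat\eta-\check\theta\|_{L_p(\Omega\times(1/2,1))}\le3\varepsilon^{1/p}.$$

The vector $P_0x$ has equal values on paired rows, whereas $W(Gy-b)$ is odd. Hence

$$|Px-\check x|_1\ge\frac\beta{8D\Gamma}|W(Gy-b)|_1 .$$

Together with (5.4), this proves (5.5).

If $m>sD$, all $t_l$ equal $1/2$. Then $S_G\eta=\check\theta=0$ for $t<1/2$, and the argument applies to the integral over $Q_T$. □

**Lemma 5.6.** *Let $G$ be a Gaussian $d\times d$ matrix, where $d=4(k+1)$, and let $b$ be a fixed unit vector. If a procedure makes $k$ products with $G$ or $G^T$ and returns $y$ from a fixed bounded set, then*

$$\mathbb P\big(|Gy-b|\le\alpha/\sqrt d\,\big)\lesssim\alpha\qquad\text{for all }\alpha>0.$$

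*Proof.* We may fix the internal randomness of the procedure. Add the product $Gy$, so that the event $\mathcal A$ in question is determined by $k+1$ answers.

Consider a product $Gv$ with $|v|=1$. Reveal also $G^Tu$, where $u=Gv/|Gv|$. In orthonormal bases beginning with $v$ and $u$, the matrix $G$ is block triangular, and its first row and column are known. By rotation invariance, the remaining block $G_1$ is Gaussian and independent of what has been revealed. Since $G_1^{-1}$ is a block of $G^{-1}$, we have $\sigma(G)\le\sigma(G_1)$. A product with $G^T$ is treated symmetrically.

Each later product reduces to one product with $G_1$ or $G_1^T$. By induction there is a Gaussian matrix $G'$ of order $3d/4$, independent of $\mathcal A$, with $\sigma(G)\le\sigma(G')$. For small $t$, Theorem 3.4 gives

$$\mathbb P\big(\mathcal A\cap\{\sigma(G)\le t\}\big)\gtrsim\mathbb P(\mathcal A)\,t\sqrt d .$$

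Let $w$ be a left singular vector belonging to $\sigma(G)$. Up to sign, it is uniform on the sphere and independent of $\sigma(G)$. If $|y|\le R$ always, the event on the left implies $|\langle w,b\rangle|\le Rt+\alpha/\sqrt d$. Its probability is therefore

$$\lesssim t\sqrt d\,\big(Rt\sqrt d+\alpha\big).$$

Divide by $t\sqrt d$ and let $t\to0$. □

## 6. Proof of the main results

*Proof of Theorem 4.1.* It suffices to use $O(k)$ calls. Indeed, we may then replace $k$ by a fixed fraction of itself, and for bounded $k$ the control $\eta=0$ suffices.

As in [16], linear interpolation of an admissible $q$ at the points $i/N$ preserves admissibility. By Theorem 3.1 it changes the state by at most $1/N$. Thus restricting the problem to $\mathcal H$ and replacing $S$ by $S'$ cause an error $\lesssim N^{-1}+\sqrt m\,\xi\lesssim k^{-5}$. This is absorbed by (4.1) and (4.2). Also $\|S'\eta\|\le2$ for admissible $\eta$.

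First let $X$ be the set of admissible controls in $\mathcal H$, so that $R=\sqrt m$. Take $A=S'|_{\mathcal H}$ and the operator $B$ of Lemma 5.2. Lemma 5.1 applies with $\delta$ equal to a sufficiently large constant times $\kappa/\sqrt k$. It gives the error

$$\lesssim\Big(\frac{\sqrt m\,\kappa}{k^{3/2}}\Big)^p=\Big(\min\Big\{\frac m{k^{5/2}},\ \frac{\sqrt{m\ell}}{k^2}\Big\}\Big)^p .$$

For the remaining bounds we change the Euclidean structure. Write $(S'\eta)(z)=\langle\pi'(z),x(\eta)\rangle$ on $\mathcal H$. Then $\|\pi_l'-\pi_l\|\le2\sqrt N\,\xi\le1/(2M)$. One adjoint call at the constant function $1$ gives the numbers

$$w_l=\frac1M+\int\pi_l'\,dz .$$

They satisfy $w_l\ge\frac1{2M}+\int\pi_l\,dz$ and $\sum_lw_l\le3$.

In the coordinates $\sqrt{w_l}\,x_l$, the admissible set has radius at most $R=\sqrt3$, and the solver becomes the operator $A$ with columns $\pi_l'/\sqrt{w_l}$. By (5.2) and the Cauchy–Schwarz inequality,

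$$\int\langle\pi(z),x\rangle^2dz\le\sum_lx_l^2\int\pi_l\,dz\le\sum_lw_lx_l^2 .$$

Since $\pi\ge0$, it follows that

$$\||A|\|\le1+\Big(\sum_l\frac{\|\pi_l'-\pi_l\|^2}{w_l}\Big)^{1/2}\le2 .$$

Lemma 5.1 with $B=0$ and $\delta=2$ gives the deterministic error $O(k^{-p})$. Lemma 5.3 and Markov's inequality provide, with probability at least $2/3$, an operator $B$ with $\|A-B\|\le\delta\asymp\ell^2/\sqrt k$. With this $B$, Lemma 5.1 gives the error $O((\ell^2k^{-3/2})^p)$. If the recovery has failed and the call budget runs out, we return $\eta=0$.

Choosing the best of these methods for the given $m$ and $k$ proves the theorem. □

*Proof of Theorem 4.2.* (a) Take $s=1$, $\Gamma=4\sqrt{\ln D}$ and $Y=20$, and let $G$ be Gaussian. The entries of $WGW^T$ are standard normal, so they are all bounded by $\Gamma$ except with probability at most $D^{-6}$. By rotation invariance, $|G^{-1}b|^{-1}$ is distributed as the distance from one row of $G$ to the span of the others. This is the modulus of a standard normal variable. Hence $G$ is regular with probability at least $0.9$.

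It follows that (5.5) holds with probability at least $0.6$, taken jointly over $G$ and the method. By Lemma 5.6, for a small absolute constant $\alpha$ we have $|Gy-b|>\alpha/\sqrt d$ with probability at least $1/2$. The two events intersect, and so

$$\varepsilon^{1/p}\gtrsim\frac{\min\{1,m/d\}}{d^{3/2}\sqrt{\ln D}}\asymp\frac{\rho_{\rm ran}}{\sqrt{\ln(3k)}} .$$

If $m>16(k+1)=D$, the last assertion of Lemma 5.5 applies.

(b) For $m\le D$ we have $\rho_{\rm det}\lesssim\rho_{\rm ran}$, and (a) suffices. Let $m>D$, and put

$$s=\min\{k,\lfloor(m-1)/D\rfloor\},\qquad r=\lceil(k+1)/s\rceil,\qquad L=sr .$$

Then $m>sD$, $s\asymp\min\{k,m/k\}$ and $r\asymp k/s$. Take $Y=\sqrt r$ and $\Gamma=\gamma_1\sqrt r\,(\ln d)/d$, where $\gamma_1$ is a large absolute constant.

Consider any deterministic procedure making $k$ products. Let $z_1,\dots,z_k$ be its arguments, let $z_{k+1}=y$ be its output, and put $z_i=0$ for $i>k+1$. We construct two orthonormal families $u_1,\dots,u_L$ and $v_1,\dots,v_L$, with $u_i$ and $v_i$ in block $\lceil i/r\rceil$. Put $u_1=b$, $u_{L+1}=0$ and

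$$G=\sum_{i=1}^L(u_i-u_{i+1})v_i^T .$$

After $z_i$ is announced, choose first $u_{i+1}$ (if $i<L$) and then $v_i$. Each is drawn uniformly from the unit vectors in its block that are orthogonal to $z_1,\dots,z_i$ and to the earlier members of its family. The available subspace has dimension at least $d/2$. All later vectors will also be orthogonal to $z_i$. Thus $Gz_i$ and $G^Tz_i$ are already determined, and the answer can be given.

The matrix $G$ is block lower bidiagonal. The vector $y^*=\sum_iv_i$ satisfies $Gy^*=b$ and $|y^*|_{2,\infty}=\sqrt r$. An entry of $WGW^T$ has the form

$$\sum_i\langle w,u_i-u_{i+1}\rangle\langle w',v_i\rangle, \tag{6.1}$$

where $w$ and $w'$ are rows of $W$. At most $r$ terms are nonzero.

Conditionally on the past, each newly drawn vector $v$ satisfies $\mathbb E\exp(t\langle w,v\rangle)\le\exp(t^2/d)$. There are at most $d^2$ rows and $L\le d$. So, with probability at least $3/4$, all the numbers $|\langle w,u_i\rangle|$ are $\lesssim\sqrt{\ln d/d}$.

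The first factor in each term of (6.1) is known before $v_i$ is drawn. Truncate these factors at the bound just obtained and apply the exponential estimate successively. The truncated sum is subgaussian with variance parameter $\lesssim r\ln d/d^2$. A union bound over $w,w'$ shows that, for large $\gamma_1$, all sums (6.1) have modulus at most $\Gamma$ with positive probability. Hence some realization of $G$ is regular.

Apply this construction to the procedure of Lemma 5.5. Put $\zeta_0=1$ and $\zeta_i=\langle v_i,y\rangle$. Since $L\ge k+1$, we have $\zeta_L=0$. Moreover,

$$Gy-b=\sum_{i=1}^L(\zeta_i-\zeta_{i-1})u_i,\qquad\text{so}\qquad |Gy-b|_{2,1}\ge\frac1{\sqrt r}\sum_{i=1}^L|\zeta_i-\zeta_{i-1}|\ge\frac1{\sqrt r}.$$

Now (5.5) gives

$$\varepsilon^{1/p}\gtrsim\frac1{s\,r^{3/2}\ln d}\asymp\frac1{\ln(3k)}\min\Big\{\frac1k,\frac{\sqrt m}{k^2}\Big\}\ge\frac{\rho_{\rm det}}{\ln(3k)} .$$

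As $m>sD$, this also holds for the integral over $Q_T$. □

## 7. Tracking problem. Examples

Solving the bounds of Section 4 for $k$ gives the worst-case number of calls needed for accuracy $\varepsilon$, when the tolerance is sufficiently small. The entries of Table 1 are sharp up to powers of $\ln(m/\varepsilon)$.

**Table 1.** Number of state and adjoint solutions.

| Integrands | Deterministic methods | Randomized methods |
|---|---|---|
| Convex Lipschitz | $\min\{\varepsilon^{-1},\ m^{1/4}\varepsilon^{-1/2},\ m^{2/5}\varepsilon^{-2/5}\}$ | $\min\{\varepsilon^{-2/3},\ m^{2/5}\varepsilon^{-2/5}\}$ |
| Weighted least squares | $\min\{\varepsilon^{-1/2},\ m^{1/4}\varepsilon^{-1/4},\ m^{2/5}\varepsilon^{-1/5}\}$ | $\min\{\varepsilon^{-1/3},\ m^{2/5}\varepsilon^{-1/5}\}$ |

**Example 7.1.** Let $m$ be fixed and let the integrand be convex and Lipschitz. A deterministic method needs $O(\varepsilon^{-2/5})$ calls. In the worst case every method, even a randomized one, needs at least a constant times $\varepsilon^{-2/5}(\ln(1/\varepsilon))^{-1/5}$ calls.

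**Example 7.2.** Consider the unweighted functional $\int_{Q_T}|\theta-\check\theta|^2dz$ with $m=\lceil1/\varepsilon\rceil$ controls. For small $\varepsilon$, the last assertion of Theorem 4.2 applies. Up to logarithms, the deterministic complexity is $\varepsilon^{-1/2}$, the rate of the accelerated gradient method, while the randomized complexity is $\varepsilon^{-1/3}$.

For the unweighted quadratic functional with fixed $m$, Theorem 4.1 still gives $O(\varepsilon^{-1/5})$ calls, but we have not proved that this is optimal. Nor do we claim optimality for time-independent coefficients or for coefficients of bounded contrast.
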